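# Bethe Optima Bracket the Exact Marginals: Error Bounds for Sum-Product at Every Node and Every Temperature

Claude

*Autonomous unpublished manuscript*

***Abstract*—Wainwright, Jaakkola, and Willsky bounded the error of belief propagation (BP) at a single node in terms of a divergence that involves the whole graph and its partition function. For binary models, we prove bounds that need no such global quantity. Suppose that the interactions are attractive, with bounded strength and degree, and that the fields are arbitrary. Raise or lower the field at each node $v$ by $Ce^{-c\rho_v}$, where $\rho_v$ is the radius up to which the graph around $v$ is a tree. We show that the exact marginal at every node lies between the beliefs of the Bethe-optimal fixed points of the two perturbed models. The constants do not depend on the size of the graph. We assume neither weak coupling, nor uniqueness of the fixed point, nor fields of a common sign. On a graph of girth $g$, it follows that the error at any given node is exponentially small in $g$, outside an exponentially small set of uniform field shifts. Repulsive edges are allowed at the price of a further perturbation at their endpoints. Examples show that the perturbation cannot be omitted, that it cannot decay faster than exponentially, and that the correction for repulsive edges is needed.**

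***Index Terms*—Approximate inference, attractive models, belief propagation, Bethe free energy, error bounds, FKG inequality, girth, Ising model, sum-product algorithm.**

## I. Introduction

Many inference problems in coding, vision, and statistical physics reduce to computing the marginals of a distribution that factorizes over a graph. The *belief propagation* (BP) or *sum-product* algorithm does this exactly on trees. It is also routinely run on graphs with cycles, where its fixed points are the stationary points of the Bethe free energy [2]. A basic question is how far the resulting belief at a given node can be from the true marginal.

Weiss [3] answered this question for a single cycle. Wainwright, Jaakkola, and Willsky [1] showed that any fixed point reparameterizes the distribution consistently on every embedded tree. From this they deduced upper and lower bounds on the error at each node of an arbitrary graph [1, Theorem 4]. Their bounds depend on the Kullback–Leibler divergence between a spanning-tree distribution and the full model. This divergence contains the intractable log partition function, and it can grow linearly with the number of nodes even when all cycles are long.

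Later bounds for individual nodes are local, but they are informative only in restricted regimes. The bounds of Ihler [4] and of Mooij and Kappen [5], which use self-avoiding walk trees [6], apply to all fixed points at once. They therefore cannot be small at a node where two fixed points disagree. Bounds derived from the loop series [7] require the loop weights to decay [8]. For ferromagnets at any temperature, Dembo and Montanari [9] proved that BP is accurate at nodes with tree-like neighborhoods, provided that the fields all favor the same state; see also [10], [11]. Fields of both signs have been treated when they are random and typically strong [12].

Other work concerns the partition function. Ruozzi [13] proved that the Bethe approximation is a lower bound for attractive binary models, and Watanabe [14] has recently decomposed the gap into nonnegative terms. The gap has been bounded by the size of a feedback vertex set [15] and, for the permanent, in terms of the girth [16]. Such estimates grow with the graph, and so do not control a prescribed node of a large model.

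This paper gives bounds that hold at every node, at every temperature, and for arbitrary fields. Consider an attractive binary model with field vector $h$. Let $P_s(h)$ be the exact marginal at node $s$, and let $T_s(h)$ be the belief at a fixed point that globally optimizes the Bethe problem. We prove that

$$T_s(h-\eta)\;\le\;P_s(h)\;\le\;T_s(h+\eta)\quad\text{for every }s,\qquad \eta_v=Ce^{-c\rho_v}. \tag{1}$$

Here $\rho_v$ is the radius of the largest ball around $v$ that is a tree. The constants depend only on the maximum degree and the maximum coupling.

The proof uses several known ideas. Revealing variables one at a time to control correlations is the pinning method [17], [18]. Lemma 2 rests on Newman's covariance comparison [19], and resembles the extremality criterion of Martinelli, Sinclair, and Weitz [20]. Averaging over a field to control nonnegative covariances is classical (e.g., [21]), and supermodularity of the attractive Bethe objective appears in [22]. Two steps are, to our knowledge, new. The first shows that the exact marginals nearly maximize the Bethe objective on every subset of nodes, with an error charged to that subset alone. The second is a schedule of localized field changes that removes all dependence on the size of the graph.

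Section II fixes notation and states the published results that we use. Section III establishes the local near-optimality of the exact marginals. Section IV derives the error bounds and gives examples, and Section V discusses what remains open. The longer proofs are in the appendices.

## II. Background

### A. Binary Graphical Models

Let $G=(V,E)$ be a simple graph with $N$ nodes. Any positive pairwise Markov random field on $\{0,1\}^V$ can be written as

$$p(x;h)=\exp\Big\{\sum_{s\in V}h_sx_s+\sum_{(s,t)\in E}J_{st}x_sx_t-\Phi(h)\Big\}. \tag{2}$$

We hold the couplings $J_{st}$ fixed and vary the fields $h\in\mathbb R^V$. The marginals $P_s(h)=p(x_s=1;h)$ satisfy $P_s=\partial\Phi/\partial h_s$ and $\partial P_s/\partial h_t=\operatorname{cov}(x_s,x_t)$. We write $\sigma(z)=1/(1+e^{-z})$, and $\operatorname{logit}$ for its inverse. Inequalities between vectors are coordinatewise.

Let $B(s,r)$ be the set of nodes within distance $r$ of $s$. The *tree radius* $\rho_s$ is the largest integer $r\le N$ such that $B(s,r)$ induces a tree. It satisfies

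$$|\rho_s-\rho_t|\le\operatorname{dist}(s,t). \tag{3}$$

If the shortest cycle has length $g$, then $\rho_s\ge\lfloor g/2\rfloor-1$ for all $s$.

Throughout, we fix a degree bound $d\ge3$ and a coupling bound $J>0$. We set

$$\kappa=\max_z\,[\sigma(z+J)-\sigma(z)]=\tanh(J/4),\qquad c=\frac{(1-\kappa)^2}{200\log d},\qquad \varepsilon_s=e^{-c\rho_s}. \tag{4}$$

The letter $C$ denotes a positive constant that depends only on $d$ and $J$, and that may change between occurrences.

### B. The Bethe Variational Problem

We use the form of the Bethe problem in which the edge pseudomarginals have been optimized out [23]. For each edge, let

$$f_{st}(a,b)=\max_\mu\,\{J_{st}\,\mu(1,1)-I(\mu)\}.$$

Here $\mu$ ranges over distributions on $\{0,1\}^2$ with means $a$ and $b$, and $I(\mu)$ is the mutual information of the two coordinates. With $H$ denoting entropy, the negative Bethe free energy of $q\in[0,1]^V$ is

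$$F(q;h)=\sum_{s\in V}\big[h_sq_s+H(q_s)\big]+\sum_{(s,t)\in E}f_{st}(q_s,q_t). \tag{5}$$

*Lemma 1:*

a) The function $f_{st}$ is continuous on $[0,1]^2$ and smooth in the interior. Its first partial derivatives lie between $0$ and $J_{st}$.

b) If $0\le J_{st}\le J$, then $0\le\partial_1\partial_2f_{st}\le C$ and $|\partial_1^2f_{st}|\le C$.

*Proof:* See Appendix A. □

In the open cube, we have

$$\partial_sF(q;h)=h_s+M_s(q)-\operatorname{logit}q_s,\qquad M_s(q)=\sum_{t:(s,t)\in E}\partial_1f_{st}(q_s,q_t). \tag{6}$$

We call a global maximizer of $F(\cdot\,;h)$ a *Bethe optimum*. Since $M_s$ is bounded, every Bethe optimum is interior and stationary. It is therefore a BP fixed point [2], or equivalently a tree-consistent reparameterization [1, Theorem 3]. On a tree, the Bethe optimum is $P(h)$.

### C. Attractive Models

The model is *attractive* if $J_{st}\ge0$ on every edge. Conditioning an attractive model on some of its variables leaves an attractive model on the others. We use two published results about such models.

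- *FKG inequality* [24]: any two increasing functions of $x$ have nonnegative covariance. In particular, $P(h)$ is nondecreasing in $h$.
- *Ruozzi's inequality* [13, Corollary 4.2]: $F(q;h)\le\Phi(h)$ for all $q\in[0,1]^V$.

Until Section IV-B, and in Appendices B–D, we assume that all degrees are at most $d$ and that $0\le J_{st}\le J$. Then, for any $A\subseteq V\setminus\{s\}$,

$$h_s\;\le\;\operatorname{logit}p(x_s=1\mid x_A;h)\;\le\;h_s+dJ. \tag{7}$$

This is immediate for $A=V\setminus\{s\}$, and follows for other $A$ by averaging.

## III. Local Near-Optimality of the Exact Marginals

### A. Influence of Distant Nodes

Reveal the variables in a fixed order $v_1,\dots,v_N$, and let $\mathcal F_i$ be generated by the first $i$ of them. The effect of step $i$ on node $t$ is

$$\xi_{i,t}=\mathbb E[x_t\mid\mathcal F_i]-\mathbb E[x_t\mid\mathcal F_{i-1}].$$

A distant step can act on $t$ only through a sphere around $t$, and its effect is damped along each path from that sphere.

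*Lemma 2:* For any node $t$ and any integer $0\le r\le\rho_t$,

$$\sum_{i:\ \operatorname{dist}(v_i,t)\ge r}\mathbb E\,\xi_{i,t}^2\;\le\;\kappa^r\sum_{y:\ \operatorname{dist}(y,t)=r}\operatorname{cov}(x_t,x_y). \tag{8}$$

*Proof:* See Appendix B. □

The sum on the right-hand side can be exponentially large at a particular field. However, it is a directional derivative of $P_t$, which stays in $[0,1]$. It therefore cannot remain large while the fields on the sphere move monotonically.

### B. Changing the Marginals on a Subset

For each node $s$, define

$$B_s=B(s,\rho_s/2),\qquad R_s=\lfloor\rho_s/4\rfloor,\qquad r_s=\Big\lfloor\frac{(1-\kappa)\rho_s}{16\log d}\Big\rfloor,$$

and the weights

$$\lambda_{st}=\kappa^{r_s/2}\,\mathbf 1\{t\in B(s,1)\}+\kappa^{R_s/2}\,\mathbf 1\{t\in B(s,r_s)\}.$$

Since $\kappa\le e^{-(1-\kappa)}$ and $|B(s,r)|\le d^{r+1}$, we have

$$\sum_t\lambda_{st}\le Ce^{-(1-\kappa)^2\rho_s/(32\log d)}+Ce^{-(1-\kappa)\rho_s/16}\le C\varepsilon_s^6. \tag{9}$$

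The error charged to node $s$ depends on the fields, and is given by

$$b_s=\sum_t\lambda_{st}\sqrt{\chi_{s,t}},\qquad\text{where}\quad\chi_{s,t}=\sum_{y\in B_s}\operatorname{cov}(x_t,x_y). \tag{10}$$

*Proposition 1—Local Near-Optimality:* Let $S$ be a set of nodes, each with tree radius at least $8$. If $q\in[0,1]^V$ agrees with $P=P(h)$ outside $S$, then

$$F(q;h)-F(P;h)\le C\sum_{s\in S}b_s. \tag{11}$$

*Proof:* See Appendix C. □

The set $S$ may be arbitrarily large, and $q$ need not be close to $P$. Thus (11) also applies when an entire region is moved into a different phase.

## IV. Bracketing the Exact Marginals

### A. One-Sided Comparison

*Proposition 2—Comparison:* There is a constant $C_0=C_0(d,J)$ with the following property. If $T\in(0,1)^V$ satisfies $F(q;h)\le F(T;h)$ for all $0\le q\le T$, then

$$T\le P(h+C_0\varepsilon). \tag{12}$$

*Proof:* See Appendix D. □

The idea is as follows. Suppose that $T$ exceeds the exact marginals somewhere, despite the extra field. By supermodularity, raising those marginals to $T$ increases $F$. Proposition 1 then forces some of the offending nodes to have large $b_s$. Lowering the fields near these nodes makes $b_s$ small on average, and can only increase the violation. So the violation must grow geometrically as the fields are lowered.

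Lowering all fields at once would give a contradiction only after a total change that grows with $N$. We instead lower each field for a limited time, starting when a violation first appears nearby. Because the growth is geometric, the regions where this time has run out are too small to matter.

### B. Bounds at Every Node

We now allow couplings of either sign.

*Theorem 1—Error Bounds:* Consider any model of the form (2), and let $G^+$ be the graph on $V$ formed by the edges with $J_{st}>0$. Suppose that $G^+$ has degrees at most $d$ and couplings at most $J$. With tree radii computed in $G^+$, set

$$\eta_v=C_0e^{-c\rho_v}+\omega_v,\qquad \omega_v=\sum_{t:\ J_{vt}<0}|J_{vt}|. \tag{13}$$

Then the following statements hold for every $h\in\mathbb R^V$ and every node $s$.

a) Every Bethe optimum $T$ for the field $h$ satisfies

$$P_s(h-\eta)\le T_s\le P_s(h+\eta). \tag{14}$$

b) Any Bethe optima $T^-$ and $T^+$ for the fields $h-\eta$ and $h+\eta$ satisfy

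$$T_s^-\le P_s(h)\le T_s^+. \tag{15}$$

Consequently, the error of any BP fixed point $T^*$ of the original model obeys

$$\log\frac{T^*_s}{T^+_s}\;\le\;\log T_s^*-\log P_s(h)\;\le\;\log\frac{T^*_s}{T^-_s}. \tag{16}$$

*Proof:* Let $\tilde F$ and $\tilde P$ refer to the attractive model on $G^+$. By Lemma 1a), $F-\tilde F$ is nonincreasing in $q$. Since $T$ maximizes $F$, we get $\tilde F(q;h)\le\tilde F(T;h)$ for all $q\le T$. Proposition 2 then gives $T\le\tilde P(h+C_0\varepsilon)$.

The full model at field $h+\eta$ is obtained from the attractive model at field $h+C_0\varepsilon$ by reweighting with

$$\exp\Big\{\sum_v\omega_vx_v+\sum_{(s,t):\ J_{st}<0}J_{st}x_sx_t\Big\}.$$

This function is increasing in $x$, so the FKG inequality gives $\tilde P(h+C_0\varepsilon)\le P(h+\eta)$. This proves the upper bound in (14).

The substitution $x\mapsto\mathbf 1-x$ preserves the couplings and replaces $h_s$ by $-h_s-\sum_tJ_{st}$. It maps exact marginals and Bethe optima to their complements. Applying the upper bound to the transformed model gives the lower bound in (14).

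Finally, (15) is (14) applied at the fields $h-\eta$ and $h+\eta$, and (16) follows by taking logarithms. □

Equation (16) bounds the same quantity as [1, Theorem 4], and the bound for the state $0$ follows from (15) in the same way. Neither $\Phi$ nor $N$ appears. The two states may also be relabeled at any set of nodes before the theorem is applied. For instance, a repulsive model on a bipartite graph has $\omega=0$ after relabeling.

For attractive models, the interval (15) is narrow except near a steep rise of the true marginal.

*Corollary 1:* Let the model be attractive, and let $\bar\eta=\max_v\eta_v$, so that $\bar\eta\le Ce^{-cg/2}$ on a graph of girth $g$. For $z\in\mathbb R$, let $T(z)$ and $T^\pm(z)$ be measurable choices of Bethe optima for the fields $h+z\mathbf 1$ and $h+z\mathbf 1\pm\eta$.

a) For every node $s$,

$$\int_{\mathbb R}|T_s(z)-P_s(h+z\mathbf 1)|\,dz\le2\bar\eta,\qquad\int_{\mathbb R}\big[T^+_s(z)-T^-_s(z)\big]\,dz\le4\bar\eta. \tag{17}$$

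Both integrands are at most $2\sqrt{\bar\eta}$ outside a set of $z$ of measure at most $2\sqrt{\bar\eta}$.

b) The sum over $s$ of the first integral in (17) is at most $2\sum_v\eta_v$.

*Proof:* Let $w_a(z)=P_s(h+(z+a)\mathbf 1)-P_s(h+(z-a)\mathbf 1)$. Since $P_s(h+z\mathbf 1)$ increases from $0$ to $1$, the integral of $w_a$ is $2a$. By (14) and monotonicity, the two integrands are at most $w_{\bar\eta}$ and $w_{2\bar\eta}$, respectively. This gives (17), and Markov's inequality applied to $w_{2\bar\eta}$ completes part a).

By (14), the sum over $s$ of the first integrand is at most the derivative in $z$ of $\Phi(h+z\mathbf 1+\eta)-\Phi(h+z\mathbf 1-\eta)$. This function increases from $0$ to $2\sum_v\eta_v$, which proves part b). □

The interval can also be approximated efficiently in the attractive case. Let $q$ be within $\gamma$ of the optimal Bethe value for the field $h+\eta+z\mathbf 1$, where $z>0$. By Lemma 1b), $F$ is supermodular, so

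$$F(q\vee T^+;h+\eta)-F(q;h+\eta)\ge F(T^+;h+\eta)-F(q\wedge T^+;h+\eta)\ge0.$$

Hence $z\sum_s(T_s^+-q_s)_+\le\gamma$, and so $P_s(h)\le q_s+\gamma/z$ for all $s$. The lower endpoint is handled symmetrically. The polynomial-time approximation scheme of Weller and Jebara [25] computes such points $q$.

### C. Examples

*1) Low Temperature:* Take a $d$-regular graph of girth $g$ with $J_{st}=J$ and $h_s=-dJ/2+z$, and suppose that $(d-1)\kappa>1$. On constant vectors, $F(a\mathbf 1;h)/N=\varphi(a)+za$, where $\varphi$ is symmetric about $1/2$ and does not depend on the graph. Critical points of this function are BP fixed points. By (18) below,

$$\varphi''(1/2)=-4+\frac{4d\kappa}{1+\kappa}>0.$$

So for all $z$ in some interval $[-z_0,z_0]$, there are fixed points on both sides of $1/2$, bounded away from it uniformly in $g$. Any error bound that applies equally to all fixed points stays bounded away from zero on this interval.

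At these fixed points, the interval given by [1, Theorem 4] tends to $[0,1]$ as $g\to\infty$. Indeed, its divergence equals $\Phi(h)-F(T^*;h)\ge0$ plus one term for each of the $(d/2-1)N+1$ edges outside the spanning tree. Each such term tends to a positive constant, because the endpoints become independent under the tree distribution. The covariance term in that theorem is $o(N)$, because correlations along the tree decay geometrically. In contrast, the width of (15) integrates to at most $Ce^{-cg/2}$.

This example also shows that the fields must be perturbed. At $z=0$, every $P_s$ equals $1/2$. The optimal Bethe value exceeds $F(\frac12\mathbf 1;h)$ by a constant times $N$, whereas $F(q;h)-F(\frac12\mathbf 1;h)\le C\sum_s|q_s-\frac12|$. Every Bethe optimum therefore has mean error bounded away from zero, whatever the girth.

*2) A Single Cycle:* Take a cycle of length $g$ with $J_{st}=J$ and $h_s=1-J$. Let $\zeta\in(0,1)$ be the ratio of the two eigenvalues of its symmetric transfer matrix. The unique fixed point has a belief $T_s>1/2$ that is independent of $g$ and is a smooth function of the common field. Diagonalizing as in [3] gives

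$$T_s-P_s=\frac{(2T_s-1)\,\zeta^g}{1+\zeta^g}.$$

Hence (15) requires a perturbation of order at least $\zeta^g$. The exponential form of (13) is thus optimal, although the value of $c$ need not be.

*3) Repulsive Edges:* For large fixed $d$, there are $d$-regular graphs of arbitrarily large girth with no independent set larger than $N/10$ [26]. On such a graph, set $h_s=\beta$ and $J_{st}=-2\beta$, with $\beta=20d$. Since $\sum_sx_s-\sum_{(s,t)}x_sx_t\le N/10$, any $\eta\in[0,1]^V$ satisfies

$$0\le\Phi(h+\eta)\le\beta\Big(\frac N5-\sum_sP_s(h+\eta)\Big)+2N.$$

Thus $\sum_sP_s(h+\eta)<N/4$. On the other hand, a Bethe optimum $T$ satisfies

$$\beta\sum_sT_s+N\ge F(T;h)\ge F(\tfrac12\mathbf 1;h)\ge\frac{\beta N}2-dN,$$

so $\sum_sT_s>2N/5$. Therefore, when repulsive edges are present, no perturbation that vanishes with the girth can give (14).

## V. Discussion

For attractive binary models of bounded degree and coupling, the combined effect of all cycles on any marginal is dominated by a change of the fields. At each node, this change is exponentially small in the local tree radius. The result holds for graphs of any size and in the presence of many fixed points, and it shows that the accurate ones are found by optimizing the Bethe objective globally.

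Theorem 1 does not supersede [1, Theorem 4] in every case. That theorem covers arbitrary alphabets, whereas our comparison uses the supermodularity of the binary Bethe objective. Our constant $C_0$ is large and has not been optimized, so the earlier bounds may be numerically better on small graphs. For strongly frustrated models, the term $\omega$ makes (15) weak. It remains open to find the best exponent $c$, to decide whether the degree bound can be removed, and to treat larger ordered alphabets and Kikuchi approximations.

## Appendix A
## Proof of Lemma 1

Continuity holds because the objective is continuous and the compact set of feasible $\mu$ varies continuously with $(a,b)$. For interior $(a,b)$, the maximizer is $\mu(x,y)\propto\exp(\alpha x+\beta y+J_{st}xy)$, with $\alpha$ and $\beta$ chosen to match the means. By Legendre duality, $f_{st}(a,b)+H(a)+H(b)$ has gradient $-(\alpha,\beta)$, and its Hessian is minus the inverse covariance matrix of $\mu$. Hence

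$$\partial_1f_{st}=\operatorname{logit}a-\alpha=\log\frac{1+e^{\beta+J_{st}}}{1+e^\beta},$$

which proves part a).

Let $v=a(1-a)$ and $v'=b(1-b)$, and let $\gamma$ be the covariance under $\mu$. Then

$$\partial_1\partial_2f_{st}=\frac{\gamma}{vv'-\gamma^2},\qquad\partial_1^2f_{st}=-\frac\gamma v\cdot\frac{\gamma}{vv'-\gamma^2}. \tag{18}$$

Suppose that $0\le J_{st}\le J$. Then $\gamma/v=\sigma(\beta+J_{st})-\sigma(\beta)$ lies in $[0,\kappa]$, and similarly so does $\gamma/v'$. Also $\mu(1,0)\le a(1-b)$ and $\mu(0,1)\le(1-a)b$, so

$$\gamma=(e^{J_{st}}-1)\,\mu(1,0)\,\mu(0,1)\le(e^J-1)\,vv'.$$

The mixed derivative is therefore nonnegative, and both derivatives in (18) are at most $(e^J-1)/(1-\kappa^2)$ in absolute value. □

## Appendix B
## Proof of Lemma 2

Let $\pi$ be the conditional law given $\mathcal F_{i-1}$, and write $v=v_i$. For every node $y$,

$$\xi_{i,y}=\operatorname{cov}_\pi(x_v,x_y)\,\frac{x_v-\mathbb E_\pi x_v}{\operatorname{var}_\pi(x_v)}. \tag{19}$$

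By the FKG inequality, $\xi_{i,t}\xi_{i,y}\ge0$. By orthogonality of martingale increments,

$$\sum_i\mathbb E[\xi_{i,t}\xi_{i,y}]=\operatorname{cov}(x_t,x_y). \tag{20}$$

This settles the case $r=0$.

Now let $r\ge1$, let $Y$ be the set of nodes at distance exactly $r$ from $t$, and suppose that $\operatorname{dist}(v,t)\ge r$. Regard $\psi=\mathbb E_\pi[x_t\mid x_Y]$ as a function of the unrevealed variables in $Y$.

Fix all of these variables but one, say $x_y$. Since $B(t,r)$ induces a tree, the variables on the path from $y$ to $t$ form a Markov chain. At each step of this chain, the next variable is either already revealed, or equals $1$ with probability $\sigma(\nu+J'x)$. Here $x$ is the preceding variable, $\nu$ is a constant, and $0\le J'\le J$. Changing $x_y$ from $0$ to $1$ therefore increases $\psi$ by at most $\kappa^r$. It follows that $\kappa^r\sum_{y\in Y}x_y-\psi$ is an increasing function.

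The Markov property and the FKG inequality now give

$$\operatorname{cov}_\pi(x_v,x_t)=\operatorname{cov}_\pi(x_v,\psi)\le\kappa^r\sum_{y\in Y}\operatorname{cov}_\pi(x_v,x_y).$$

By (19), this implies $\xi_{i,t}^2\le\kappa^r\sum_{y\in Y}\xi_{i,t}\xi_{i,y}$. Sum over the distant steps, add the nonnegative terms of the other steps on the right, and apply (20). □

## Appendix C
## Proof of Proposition 1

Let $A=\bigcup_{s\in S}B(s,r_s)$. Reveal the variables in a fixed order that begins with the $k$ nodes outside $A$. Let $\pi_i$ be the conditional law given $\mathcal F_i$, and let $\hat P$ be the vector of marginals of $\pi_k$. Let $\hat q$ equal $q$ on $S$ and $\hat P$ elsewhere. We suppress $h$ from the notation.

*1) Passing to the Conditional Model:* In the difference

$$[F(q)-F(P)]-[F(\hat q)-F(\hat P)],$$

only nodes in $S$ and edges meeting $S$ contribute. A node $s\in S$ contributes $h_s(\hat P_s-P_s)+H(\hat P_s)-H(P_s)$. This has nonpositive mean, because $\mathbb E\hat P_s=P_s$ and $H$ is concave. By Lemma 1a), an edge $(s,t)$ contributes at most $2J(|\hat P_s-P_s|+|\hat P_t-P_t|)$.

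Let $s\in S$ and $t\in B(s,1)$. Every node outside $A$ is at distance at least $r_s$ from $t$. Also $r_s\le\rho_t$ and $B(t,r_s)\subseteq B_s$. Lemma 2 thus gives $\mathbb E(\hat P_t-P_t)^2\le\kappa^{r_s}\chi_{s,t}$, and hence

$$F(q)-F(P)\le\mathbb E\big[F(\hat q)-F(\hat P)\big]+C\sum_{s\in S}b_s. \tag{21}$$

*2) Reduction to an Entropy Gap:* For a law $\pi$ on $\{0,1\}^V$, let

$$\mathcal R(\pi)=H_\pi(x)-\sum_tH_\pi(x_t)+\sum_{(t,t')\in E}I_\pi(x_t;x_{t'}).$$

Let $\hat\Phi$ be the log partition function of (2) restricted to configurations that agree with the revealed values outside $A$. It equals the mean of $\sum_s h_sx_s+\sum_{(s,t)}J_{st}x_sx_t$ under $\pi_k$, plus the entropy of $\pi_k$. The edge marginals of $\pi_k$ are feasible in the definition of $f_{st}$, so $\hat\Phi\le F(\hat P)+\mathcal R(\pi_k)$.

The vector $\hat q$ agrees with the revealed values outside $A$. Ruozzi's inequality for the conditional model therefore gives $F(\hat q)\le\hat\Phi$. In view of (21), it remains to prove that

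$$\mathbb E\,\mathcal R(\pi_k)\le C\sum_{s\in S}b_s. \tag{22}$$

*3) Revealing the Remaining Variables:* Fix $i>k$ and write $v=v_i$. With mutual information computed under $\pi_{i-1}$, let $j_{i,t}=I(x_v;x_t)$. By the chain rule,

$$\mathcal R(\pi_{i-1})-\mathbb E[\mathcal R(\pi_i)\mid\mathcal F_{i-1}]=j_{i,v}-\sum_tj_{i,t}+\sum_{(t,t')\in E}\big[j_{i,t}+j_{i,t'}-I(x_v;x_t,x_{t'})\big].$$

Each bracket is at most $\min(j_{i,t},j_{i,t'})$, so it may be charged to either endpoint. Root the tree induced by $B(v,\rho_v)$ at $v$, and charge each of its edges to the child. Charge every other edge to an endpoint outside this ball. The terms inside the ball then cancel. Since $\mathcal R(\pi_N)=0$, and $j_{i,t}=0$ once $t$ has been revealed, summing over $i$ gives

$$\mathbb E\,\mathcal R(\pi_k)\le d\sum_{t\in A}\ \sum_{i\in\mathcal I_t}\mathbb E\,j_{i,t}. \tag{23}$$

Here $\mathcal I_t$ is the set of steps $i>k$ that precede the step revealing $t$ and satisfy $\operatorname{dist}(v_i,t)>\rho_{v_i}$.

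Fix $t\in A$, and choose $s\in S$ with $t\in B(s,r_s)$. By (3), every $i\in\mathcal I_t$ satisfies $\operatorname{dist}(v_i,t)>\rho_t/2\ge R_s$. Also $B(t,R_s)\subseteq B_s$. Lemma 2 therefore yields

$$X_t:=\sum_{i\in\mathcal I_t}\mathbb E\,\xi_{i,t}^2\le\kappa^{R_s}\chi_{s,t}.$$

By (7), until $t$ is revealed its conditional mean stays in the interval $[\sigma(h_t),\sigma(h_t+dJ)]$. Let $m_t$ be the minimum of $a(1-a)$ over this interval. Since $\log\sigma'$ is $1$-Lipschitz, the interval has length at most $Cm_t$. By orthogonality of increments, $X_t\le(Cm_t)^2$.

Bounding relative entropy by the chi-square divergence gives $j_{i,t}\le\mathbb E[\xi_{i,t}^2\mid\mathcal F_{i-1}]/m_t$ for $i\in\mathcal I_t$. Consequently,

$$\sum_{i\in\mathcal I_t}\mathbb E\,j_{i,t}\le\frac{X_t}{m_t}\le C\sqrt{X_t}\le C\kappa^{R_s/2}\sqrt{\chi_{s,t}}.$$

Substituting into (23) proves (22). □

## Appendix D
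## Proof of Proposition 2

We prove (12) with $C_0=K+3$, where $K$ is sufficiently large in terms of $d$ and $J$. The constants $C$ below do not depend on $K$. By (3), neighbors $s,t$ satisfy $\varepsilon_t\le C\varepsilon_s$, and

$$\rho_s/2\le\rho_y\le3\rho_s/2\qquad\text{for all }y\in B_s. \tag{24}$$

*1) Preliminaries:* The hypothesis on $T$ implies $\partial_sF(T;h)\ge0$, so that

$$\operatorname{logit}T_s\le h_s+M_s(T)\le h_s+dJ. \tag{25}$$

Let $a\ge K\varepsilon$ and $P=P(h+a)$. By (7) and (25), we have $\operatorname{logit}P_s\ge\operatorname{logit}T_s-dJ+K\varepsilon_s$. Take $K>dJe^{8c}$. Since $\log\sigma'$ is $1$-Lipschitz, any node with $P_s\le T_s$ then satisfies

$$\rho_s\ge8,\qquad T_s-P_s\le C\,T_s(1-T_s),\qquad P_s(1-P_s)\ge T_s(1-T_s)/C. \tag{26}$$

Call $s$ *soft* if $T_s(1-T_s)\ge\varepsilon_s$. Let $u_s=(T_s-P_s)_+$ for soft nodes, and $u_s=0$ for all others. By (26),

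$$P_t\ge T_t-u_t-C\varepsilon_t\qquad\text{for every }t. \tag{27}$$

*2) The Basic Inequality:* With $b_s$ evaluated at the field $h+a$, we claim that

$$(K-C)\sum_s\varepsilon_su_s\;\le\;F(P+u;h+a)-F(P;h+a)\;\le\;C\sum_s\min(u_s,b_s). \tag{28}$$

For the first inequality, let $z\in[0,1]$ and suppose that $u_s>0$. The vectors $P+zu$ and $T-u+zu$ agree in coordinate $s$. By (27) and Lemma 1b),

$$\partial_sF(P+zu;h+a)\ge\partial_sF(T-u+zu;h)+(K-C)\varepsilon_s.$$

Multiply by $u_s$, sum over $s$, and integrate over $z$. The first term on the right becomes $F(T;h)-F(T-u;h)$, which is nonnegative by hypothesis.

For the second inequality, let $S=\{s:b_s<u_s\}$. By (26), Proposition 1 applies to $S$. So raising the coordinates in $S$ from $P_s$ to $P_s+u_s$ increases $F$ by at most $C\sum_{s\in S}b_s$. By (6) and (7), we have $\partial_sF(q;h+a)\le dJ$ whenever $q_s\ge P_s$. Raising the other coordinates thus adds at most $dJ\sum_{s\notin S}u_s$. This proves (28).

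*3) A Schedule for Lowering the Fields:* We let the perturbation depend on a time $\tau\ge0$. A soft node $s$ *enters* at the first time $\tau_s$ at which $P_s(h+a(\tau))\le T_s$. We set $\tau_s=\infty$ if this never happens or if $s$ is not soft. Let $\alpha_y=\min\{\tau_s:y\in B_s\}$, and define

$$a_y(\tau)=(K+2)\varepsilon_y-\varepsilon_y\min\{(\tau-\tau_y)_+,\,1\}-\varepsilon_y^2\min\{(\tau-\alpha_y)_+,\,1/\varepsilon_y\}. \tag{29}$$

This definition is not circular. The value $a(\tau)$ depends only on entries before time $\tau$, so the path can be constructed from one entry time to the next. It is continuous, piecewise linear, and nonincreasing, and it satisfies $a(\tau)\ge K\varepsilon$.

Along this path, except at finitely many times,

$$-\frac{dP_t}{d\tau}=\sum_y|a_y'(\tau)|\operatorname{cov}(x_t,x_y), \tag{30}$$

and every term is nonnegative. Hence each $u_s(\tau)$ is nondecreasing. During $[\tau_s,\tau_s+1]$, the term $y=t=s$ is at least $\varepsilon_s^2/C$, by (26) and softness. Therefore

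$$u_s(\tau)\ge C^{-1}\varepsilon_s^2\min\{\tau-\tau_s,\,1\}\qquad\text{for }\tau\ge\tau_s. \tag{31}$$

*4) Soft Nodes:* Let $U(\tau)=\sum_s\varepsilon_su_s(\tau)$, and suppose for contradiction that $U(0)>0$. Since $U$ is bounded, some integer $n\ge0$ maximizes $e^{-n}U(n)$. Then $U(n)>0$, and

$$U(k)\le e^{k-n}U(n)\qquad\text{for all integers }k\ge0. \tag{32}$$

For each node with $\tau_s\le n+1$, let $I_s=[\max(n,\tau_s),\,n+1]$. Integrating (28) over $[n,n+1]$ gives

$$(K-C)\,U(n)\le C\sum_{s:\ \tau_s\le n+1}\int_{I_s}\min(u_s,b_s)\,d\tau. \tag{33}$$

Call such a node *fresh* if $\alpha_y+1/\varepsilon_y\ge n+1$ for all $y\in B_s$, and *stale* otherwise.

Let $s$ be fresh. Every $y\in B_s$ has $\alpha_y\le\tau_s$, so by (24) its field decreases at rate at least $\varepsilon_y^2\ge\varepsilon_s^3$ throughout $I_s$. Since $P_t$ can fall by at most $1$, equation (30) gives $\int_{I_s}\chi_{s,t}\,d\tau\le\varepsilon_s^{-3}$ for every $t$. The Cauchy–Schwarz inequality and (9) then give

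$$\int_{I_s}b_s\,d\tau\le C\varepsilon_s^6\,\varepsilon_s^{-3/2}\le C\varepsilon_s^4.$$

By (31), the length of $I_s$ is at most $C\varepsilon_s^{-2}u_s(n+1)$, so

$$\int_{I_s}u_s\,d\tau\le C\varepsilon_s^{-2}u_s(n+1)^2.$$

The integral of $\min(u_s,b_s)$ is at most the geometric mean of these two bounds, which is $C\varepsilon_su_s(n+1)$. The fresh nodes thus contribute at most $C\,U(n+1)$ to (33). By (32), this is at most $C\,U(n)$.

Each stale node contributes at most $C$, so it suffices to count them. If $s$ is stale, there are a node $s'$ and a node $y\in B_s\cap B_{s'}$ with $\tau_{s'}<n+1-1/\varepsilon_y$. Put $j=\rho_{s'}$. By (24), we have $\rho_y\ge j/2$ and $\rho_s\le3j$. Hence

$$\operatorname{dist}(s,s')\le2j,\qquad\tau_{s'}+1\le k_j:=\lceil n+2-e^{cj/2}\rceil.$$

In particular $k_j\ge1$, and by (31) the node $s'$ contributes at least $e^{-3cj}/C$ to $U(k_j)$. By (32), the number of such nodes $s'$ with tree radius $j$ is at most $C\exp(3cj-e^{cj/2})\,U(n)$. The number of stale nodes is therefore at most

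$$C\,U(n)\sum_{j\ge0}d^{2j+1}\exp\big(3cj-e^{cj/2}\big)\le C\,U(n).$$

Thus (33) gives $(K-C)\,U(n)\le C\,U(n)$, which is false for large $K$. We conclude that $U(0)=0$. By (27) and monotonicity,

$$P_t(h+z\varepsilon)\ge T_t-C\varepsilon_t\qquad\text{for all }t\text{ and all }z\ge K+2. \tag{34}$$

*5) Removing the Additive Error:* Suppose that $P_s(h+(K+3)\varepsilon)<T_s$ for some node $s$. Then $\rho_s\ge8$ by (26). By (24), we have $\frac{d}{dz}P_t(h+z\varepsilon)\ge\varepsilon_s^{3/2}\chi_{s,t}$. So there is some $z\in[K+2,K+3]$ at which

$$\sum_{t\in B(s,1)}\chi_{s,t}\le(d+1)\,\varepsilon_s^{-3/2}.$$

We work at this field, and write $P=P(h+z\varepsilon)$. By monotonicity $P_s<T_s$, so (34) gives $|P_s-T_s|\le C\varepsilon_s$. Using (34) at the neighbors of $s$, together with Lemma 1b), we obtain

$$M_s(P)\ge M_s(T)-C\varepsilon_s. \tag{35}$$

Let $\hat P$ be the vector of marginals conditional on all variables outside $B(s,R_s)$. For $t\in B(s,1)$, Lemma 2 with $r=R_s$ and the bound (9) give

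$$\mathbb E|\hat P_t-P_t|\le\kappa^{R_s/2}\sqrt{\chi_{s,t}}\le C\varepsilon_s.$$

By Lemma 1, the variable $X=|M_s(\hat P)-M_s(P)|$ satisfies $X\le dJ$ and $\mathbb EX\le C\varepsilon_s$. Hence $\mathbb Ee^X\le1+C\varepsilon_s$.

The conditional model lives on a tree that contains all neighbors of $s$, so its marginals are stationary for its Bethe problem. By (6),

$$\operatorname{logit}\hat P_s=h_s+z\varepsilon_s+M_s(\hat P).$$

Combining this with (25) and (35) gives $\operatorname{logit}T_s-\operatorname{logit}\hat P_s\le X-(K-C)\varepsilon_s$. Since $(1-a)/a$ is convex and $\mathbb E\hat P_s=P_s$, Jensen's inequality yields

$$\frac{T_s}{1-T_s}\cdot\frac{1-P_s}{P_s}\le e^{-(K-C)\varepsilon_s}(1+C\varepsilon_s)\le1$$

for large $K$. This contradicts $P_s<T_s$, and proves (12). □
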